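# Fault-Tolerant Reachability in Skew-Symmetric Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** Every digraph on $n$ nodes has a subgraph with at most $2^k n$ arcs that preserves reachability from a given source after any $k$ arc failures. We show that this bound is false for regular reachability in skew-symmetric graphs. If a failure removes an arc together with its mate, then $\Omega(4^k n)$ arcs may be needed, for all $k\ge1$ and even $n\ge5\cdot4^k$. We also prove that $O(9^k n)$ arcs always suffice, so the size is linear for fixed $k$. The best base, between 4 and 9, remains open. If an arc may fail without its mate, three failures can force $\Omega(n^2)$ arcs.

## 1. Introduction

Let $G=(V,E)$ be a digraph with $n$ nodes, possibly with parallel arcs. It is *skew-symmetric* when its nodes and arcs are grouped into pairs of *mates* $\{v,v'\}$ and $\{a,a'\}$, so that the mate of an arc from $u$ to $v$ goes from $v'$ to $u'$. A set or subgraph is *symmetric* if it is closed under taking mates. A path is *regular*, or an *r-path*, if it never uses both an arc and its mate. We fix a source $s$ and write $R(G)$ for the set of nodes reached from $s$ by r-paths. Regular paths generalize both directed paths and the alternating paths of nonbipartite matching.

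Goldberg and Karzanov [6] compute $R(G)$ in linear time and describe it by a cut-like structure called a barrier. In their results, regularity costs almost nothing. We ask how far this remains true when arcs can fail.

A *$k$-failure* is a union of at most $k$ pairs of arcs. A symmetric spanning subgraph $H$ of $G$ is *$k$-tolerant* if
$$R(H-F)=R(G-F)\quad\text{for every $k$-failure }F.$$

The corresponding question for ordinary digraphs was settled by Baswana, Choudhary and Roditty [2]: $2^k n$ arcs suffice against $k$ arc failures, and this is tight up to a constant factor. A short proof of a slightly weaker bound is in [8]. Later work treats bounded flows [1, 8], strong connectivity [4, 7], and the failure of a color class [10]. For r-paths, the lower bound $\Omega(2^k n)$ is inherited from [2]. We know of no better earlier lower bound, and of no earlier subquadratic upper bound for $k\ge1$.

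We prove three results.

- For $k\ge1$ and even $n\ge5\cdot4^k$, a $k$-tolerant subgraph may need $4^k n/8$ arcs (Theorem 2.2). The same example works when all paths are allowed, and for that problem the bound is tight up to a constant factor.
- Every skew-symmetric graph has a $k$-tolerant subgraph with at most $54\cdot9^k n$ arcs (Theorem 4.2).
- If failures need not be symmetric, then $\Omega(n^2)$ arcs may be needed against three failed arcs (Theorem 2.3).

In particular, $\frac12\log_2 n$ failures can force a quadratic number of arcs, whereas $n^{3/2}$ arcs suffice for ordinary digraphs. Our bounds for r-paths do not meet: we do not determine the base of the exponential.

The upper bound does not follow by applying [2] with $2k$ failed arcs. That argument uses the fact that only failed arcs leave the reachable set, and a barrier may have $\Omega(n)$ other arcs leaving it. We keep the plan of [2], which grows a sequence of cuts at a controlled rate, but replace cuts by subspaces obtained from the inverse of a Tutte matrix.

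Section 2 gives the examples, and Sections 3 and 4 prove the upper bound. Section 5 translates the bounds to matchings.

## 2. Lower Bounds

**2.1. Selectors.** A *$k$-selector* is a skew-symmetric graph $G$ with a source and a set $T$ of nodes, called *outputs*, such that for each $t\in T$ some $k$-failure $F$ gives $R(G-F)\cap T=\{t\}$.

The lower bound in [2] uses a binary tree as a selector and joins its leaves to many sinks. We use the same final step. To obtain four branches for each failure, we must make both arcs of the failed pair useful. The difficulty is that symmetry then creates further routes. We control them by an induction on graphs with four *ports* $p,q,p',q'$.

Call a path *clean* if it is simple and contains no node together with its mate. A clean path is regular.

**Lemma 2.1.** *For $k\ge1$ there is a skew-symmetric graph $K_k$ with at most $9\cdot4^{k-1}$ nodes, four ports and $4^{k-1}$ outputs, in which no arc enters $p$ and the following hold.*

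(K1) *There is a clean path from $q'$ to $p'$. No path from $q'$ reaches $q$ or an output.*

(K2) *For each output $t$ there is a $k$-failure $F$ such that $K_k-F$ has a clean path from $p$ to $t$, and has no path from $p$ or $q'$ to $q$, to $p'$, or to another output.*

*Proof.* The graph $K_1$ consists of the arcs $(p,t)$ and $(p,q)$ and their mates. The output is $t$, and (K2) holds on deleting the pair of $(p,q)$.

For $k>1$, take four copies of $K_{k-1}$, and denote the ports of copy $i$ by $p_i,q_i,p_i',q_i'$. Keep all their outputs. Add nodes $p,q,u,v$ and their mates, and the following nine pairs of arcs.

| Arc | Mate |
|---|---|
| $(p,u)$ | $(u',p')$ |
| $(u,p_1)$ | $(p_1',u')$ |
| $(q_1,q)$ | $(q',q_1')$ |
| $(u,v)$ | $(v',u')$ |
| $(v,p_2)$ | $(p_2',v')$ |
| $(p,q_2')$ | $(q_2,p')$ |
| $(v',q_3')$ | $(q_3,v)$ |
| $(v',q_4')$ | $(q_4,v)$ |
| $(p_3',p_4)$ | $(p_4',p_3)$ |

The number of nodes satisfies $N_1=6$ and $N_k=4N_{k-1}+8$, so $N_k=(26\cdot4^{k-1}-8)/3$.

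Arcs enter copy $i$ only at $p_i$ and $q_i'$, and leave it only at $q_i$ and $p_i'$. By (K1), a path that enters an intact copy at $q_i'$ meets no output there and can leave only at $p_i'$. Write $q_i'\Rightarrow p_i'$ for a clean passage of this kind. The only route from $q'$ is
$$q'\to q_1'\Rightarrow p_1'\to u'\to p',$$
which proves (K1).

For (K2), let $t$ lie in copy $i$. Delete the at most $k-1$ pairs that select $t$ in this copy. A path entering the copy can now reach no other output and cannot leave. One more pair is deleted, as follows.

*Case $i=1$.* Delete the pair of $(v,p_2)$. The route $p\to u\to p_1$ survives. The other routes from $p$ are $p\to u\to v$ and $p\to q_2'\Rightarrow p_2'$, and neither can continue. The route from $q'$ enters copy 1.

*Case $i=2$.* Delete the pair of $(u,p_1)$. The route $p\to u\to v\to p_2$ survives, and the only other route from $p$ enters copy 2 at $q_2'$. The route from $q'$ stops at $p_1'$.

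*Case $i\in\{3,4\}$.* Delete the pair of $(p,u)$, and put $j=7-i$. The route
$$p\to q_2'\Rightarrow p_2'\to v'\to q_j'\Rightarrow p_j'\to p_i$$
survives. Its only branches outside the copies are $(v',q_i')$, which enters copy $i$, and $(v',u')$, which cannot continue. The route from $q'$ also stops at $u'$.

In each case the surviving route, followed by a clean path from $p_i$ to $t$ inside copy $i$, is clean. ∎

**2.2. Paired Failures.**

**Theorem 2.2.** *For $k\ge1$ and even $n\ge5\cdot4^k$, there is a skew-symmetric graph on $n$ nodes all of whose $k$-tolerant subgraphs have at least $4^k n/8$ arcs. This remains true if reachability is defined by arbitrary paths.*

*Proof.* Take $K_k$ with $s=p$. It has at most $n/2$ nodes. Add a set $W$ of at least $n/4$ new nodes and their mates, making $n$ nodes in all. Add an arc $(t,w)$ and its mate for every output $t$ and every $w\in W$.

No arc leaves $w$ or enters $w'$. Hence, after the failure that selects $t$, there is a clean path from $s$ to $w$, and every path from $s$ to $w$ uses $(t,w)$. All $2\cdot4^{k-1}|W|$ added arcs must therefore be kept. ∎

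For arbitrary paths, the theorem of [2] with $2k$ failures gives a subgraph with at most $4^k n$ arcs, and adding mates at most doubles it. So the worst-case size for that problem is $\Theta(4^k n)$ in the stated range.

**2.3. Unpaired Failures.** In this subsection only, an arc may fail while its mate survives. The example uses two chains cut at corresponding positions, a device familiar from lower bounds for two failures [3, 4].

**Theorem 2.3.** *For large even $n$ there is a skew-symmetric graph $G$ on $n$ nodes with the following property. Every subgraph $H$ satisfying $R(H-F)=R(G-F)$ for all sets $F$ of at most three arcs has $\Omega(n^2)$ arcs.*

*Proof.* Put $d=\lfloor n/20\rfloor$. Take nodes $s=v_0$, $z$, and $v_i,g_i,h_i,p_i,q_i$ for $1\le i\le d$. Add a set $W$ of $\Omega(n)$ further nodes so that, with mates, there are $n$ nodes. Include the arcs of the paths
$$p_1\to\dots\to p_d\to q_1\to\dots\to q_d,\qquad v_d\to z,$$
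and, for all $i$ and all $w\in W$,
$$v_{i-1}\to g_i\to h_i\to v_i,\quad v_{i-1}\to p_i,\quad q_i\to v_i,\quad z\to h_i',\quad g_i'\to w.$$
Add the mates of all these arcs. Let $F_j$ consist of $(z',v_d')$, $(p_{j-1},p_j)$ and $(q_j,q_{j+1})$, omitting any that is undefined.

Suppose an r-path in $G-F_j$ goes from $s$ to $g_i'$. Its last arc is $(h_i',g_i')$, so it avoids $(g_i,h_i)$. No arc leaves $z'$, so the path begins with a path from $v_0$ to $v_d$ through unprimed nodes.

Some two consecutive $v$-nodes $v_\alpha,v_\beta$ on this initial path satisfy $\alpha<i\le\beta$. As $(g_i,h_i)$ is avoided, they are joined through $p_{\alpha+1}$ and $q_\beta$. The failed arcs force $\alpha+1\ge j$ and $\beta\le j$. Hence $i=j$.

Conversely, go from $v_0$ to $v_d$ through the arcs $(g_i,h_i)$ with $i\ne j$, using the chain from $p_j$ to $q_j$ between $v_{j-1}$ and $v_j$. Then continue through $z,h_j',g_j',w$. This is an r-path in $G-F_j$. Thus all $d|W|$ arcs $(g_j',w)$ belong to $H$. ∎

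## 3. An Upper Bound for Selectors

**Theorem 3.1.** *A $k$-selector has at most $9^k$ outputs.*

The proof assigns to each output a subspace of dimension at most $2k+1$. We then grow one common subspace whose intersections with all of them increase.

**3.1. A Normal Form.** Say that an arc $b$ *follows* an arc $a$ if the tail of $b$ is the head of $a$.

Given a selector with $d\ge1$ outputs, add an arc $\rho$ from a new node to the source. Add arcs $t_1,\dots,t_d$ from the outputs to new sinks, and add the mates of all new nodes and arcs.

Next give every arc its own two end nodes. Whenever $b$ followed $a$, add a connecting arc from the head of $a$ to the tail of $b$. Its mate connects $b'$ to $a'$. Finally, distribute the connecting arcs leaving the head of $a$ over the leaves of a binary out-tree. Collect their mates by the symmetric in-tree at the tail of $a'$.

Consider a path whose first and last arcs were present before this splitting. It uses a connecting arc or out-tree arc attached to $a$ only if it uses $a$. It uses the mate of such an arc only if it uses $a'$. So it is regular exactly when the corresponding path before splitting is regular. We may therefore assume the following.

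(N1) $G$ has no loops, at most two arcs follow any arc, and no arc follows any $t_j$.

(N2) For each $j$ there is a $k$-failure $F_j$ such that $G-F_j$ has an r-path with first arc $\rho$ and last arc $t_i$ if and only if $i=j$.

Fix such a path $P_j$, without repeated arcs, for each $j$.

**3.2. Vectors and Flats.** As in [6, Section 5], form an undirected graph $\Gamma$ whose vertices are the arcs of $G$. Its edges are the pairs $\{a,a'\}$, which form a perfect matching, and the pairs $\{a',b\}$ where $b$ follows $a$. The neighbors of $a'$ are exactly $a$ and the arcs following $a$.

Let $A$ be the Tutte matrix of $\Gamma$ [12]. For each edge $pq$ it has entries $A_{pq}=x_{pq}=-A_{qp}$, where the $x_{pq}$ are independent indeterminates. Its other entries are zero. We work over the field $\mathbb F=\mathbb Q(x)$. The matrix $A$ is invertible because $\Gamma$ has a perfect matching.

Define a linear map $Y:\mathbb F^E\to\mathbb F^d$ by
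$$Y(A\varphi)=\bigl(\varphi(t_1'),\dots,\varphi(t_d')\bigr).$$
Put $y_a=Y(\mathbf 1_a)$, where $\mathbf 1_a$ is the unit vector at $a$. Taking $\varphi=\mathbf 1_{a'}$ gives two facts.

(Y1) The vector $y_{t_j}$ is a nonzero multiple of the $j$-th unit vector.

(Y2) If $a\notin\{t_1,\dots,t_d\}$, then $y_a$ is a linear combination, with all coefficients nonzero, of the vectors $y_b$ with $b$ following $a$.

A *flat* is a subspace $L$ spanned by some of the vectors $y_a$. Put $S(L)=\{a:y_a\in L\}$. A vector $\varphi\in\mathbb F^E$ is *admissible* for $L$ if $A\varphi$ is supported on $S(L)$, and $\varphi(t_j')=0$ whenever $t_j\notin S(L)$.

**Lemma 3.2.** *Let $\varphi$ be admissible for $L$, with support $D$. For every edge $pq$ of $\Gamma$,*
$$\varphi(q)y_p-\varphi(p)y_q\in L.\tag{1}$$
*Consequently:*

(i) *on each component of $\Gamma[D]$, the vectors $y_p/\varphi(p)$ are congruent modulo $L$;*

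(ii) *every vertex outside $D$ with a neighbor in $D$ belongs to $S(L)$.*

*Proof.* Let $\partial$ denote differentiation with respect to $x_{pq}$. Then
$$\varphi(q)\mathbf 1_p-\varphi(p)\mathbf 1_q=\partial(A\varphi)-A\,\partial\varphi.$$
Differentiation does not enlarge supports. So $Y(\partial(A\varphi))\in L$, and $Y(A\,\partial\varphi)\in L$ by (Y1). This proves (1), from which (i) and (ii) follow. ∎

**3.3. The Flat of a Failure.** Let $V_j$ be spanned by $y_{t_j}$ and the vectors $y_f$ with $f\in F_j$. Then $\dim V_j\le2k+1$. Let $D_j$ be the set of all $a'$ such that some r-path in $G-F_j$ has first arc $\rho$ and last arc $a$.

**Lemma 3.3.** *We have $0\ne y_\rho\in V_j$. The set $D_j$ is the support of a vector admissible for $V_j$. Each component of $\Gamma[D_j]$ has exactly one vertex whose mate is outside that component.*

*Proof.* We use two standard facts. First, the $(p,q)$ entry of the inverse of a nonsingular Tutte matrix is nonzero exactly when $p\ne q$ and deleting $p,q$ leaves a graph with a perfect matching [11]. Second, let $D$ be the set of vertices of a graph that are missed by some maximum matching. By the Gallai–Edmonds theorem [9], every maximum matching pairs up all but one of the vertices of each component induced by $D$ among themselves.

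Mate pairs match all vertices of $\Gamma-F_j-\rho$ except $\rho'$. An r-path $\rho,e_1,\dots,e_h$ without repeated arcs corresponds to the even alternating path $\rho',e_1,e_1',\dots,e_h,e_h'$, and conversely. Thus $D_j$ is the set of vertices missed by some maximum matching of $\Gamma-F_j-\rho$. This proves the last assertion.

Take column $\rho$ of the inverse Tutte matrix of $\Gamma-F_j$, and extend it by zeros to a vector $\varphi$. Its support is $D_j$. The vector $A\varphi$ equals 1 at $\rho$ and vanishes outside $F_j\cup\{\rho\}$.

By (N2), $\varphi(t_i')=0$ for $i\ne j$, so $Y(A\varphi)$ is a multiple of $y_{t_j}$. It follows that $y_\rho\in V_j$, and then that $\varphi$ is admissible. Finally, the first fact applied to $\Gamma$ shows that the $j$-th coordinate of $y_\rho$ is nonzero, because $P_j$ exists. ∎

**3.4. Last Arcs.** Fix a flat $L$ containing $y_\rho$, and write $S=S(L)$. Let $\ell(j)$ be the last arc of $P_j$ that belongs to $S$, and put $U=\{\ell(1),\dots,\ell(d)\}$.

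For $a\in U\setminus\{t_1,\dots,t_d\}$, let $L_a$ be spanned by $L$ and the vectors of the arcs following $a$. Some such arc is outside $S$. Hence (N1) and (Y2) give $\dim L_a=\dim L+1$.

The next lemma lets $\dim L$ play the role of the size of a cut. Its counting of odd components is in the spirit of the rank formula of Cunningham and Geelen [5].

**Lemma 3.4.** *The set $U$ can be partitioned into groups with positive integer weights of total at most $\dim L$. A group of weight $\mu$ is of one of two kinds:*

(a) *it is a single arc, and $\mu=1$;*

(b) *it has at most $\mu+1$ arcs, $\mu\ge2$, it contains no $t_j$, and $L_a$ is the same for all its arcs $a$.*

*Proof.* Let $\mathcal K$ be the space of all $\varphi$ such that $A\varphi$ is supported on $S$ and $\varphi(t_j')=0$ for every $j$. Multiplication by $A$ identifies $\mathcal K$ with the space of linear relations among the $y_a$, $a\in S$. Thus
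$$\dim\mathcal K=|S|-\dim L.$$
As $\mathbb F$ is infinite, some $\varphi\in\mathcal K$ has a support $D$ containing the supports of all members of $\mathcal K$. No $t_j'$ lies in $D$.

By Lemma 3.2(i), each component of $\Gamma[D]$ is contained in $S$ or disjoint from $S$. Call the latter components *free*, and let $c$ be their number. By (1), a member of $\mathcal K$ is determined on a free component by its value at one vertex. Therefore $\dim\mathcal K\le|D\cap S|+c$, or
$$\dim L\ge|S\setminus D|-c.\tag{2}$$

Let $C$ be free. The restriction of $\varphi$ to $C$ lies in the kernel of the principal submatrix $A[C]$. Any vector of that kernel, extended by zeros, belongs to $\mathcal K$ by Lemma 3.2(ii). So the kernel has dimension one. A skew-symmetric matrix has even rank, and hence $|C|$ is odd. It follows that
$$I(C)=\{a\notin C:a'\in C\}$$
has odd size. The sets $I(C)$ are disjoint subsets of $S\setminus D$. If $I_0$ is the rest of $S\setminus D$, then (2) reads
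$$\dim L\ge|I_0|+\sum_{C\text{ free}}\bigl(|I(C)|-1\bigr).\tag{3}$$

Suppose $a=\ell(j)\in I(C)$. Since $a'\in D$, the arc $a$ is not the end of $P_j$. The next arc $b$ is adjacent to $a'$ and lies outside $S$, so $b\in C$. Thus $L_a$ depends only on $C$.

If also $b'\in C$, the same argument applies to the arc after $b$. As $t_j'\notin D$, we eventually find an arc $b$ of $P_j$ with $b\in C$ and $b'\notin C$. Then $b'\in I(C)$, and $b'\ne a$ by regularity. By parity, $|I(C)|\ge3$. We make $U\cap I(C)$ a group of kind (b), with weight $|I(C)|-1$.

Let $a=\ell(j)$ lie in no $I(C)$. Then $a'\notin D$. Indeed, otherwise $a\ne t_j$ and $a'$ lies in a component contained in $S$, so the next arc of $P_j$ would belong to $S$.

If $a\notin D$, then $a\in I_0$, and we map $a$ to itself. If $a\in D$, then $a'\in I_0$, and we map $a$ to $a'$. This map is injective, since the mate of the image is outside $D$ in the first case and inside $D$ in the second. So there are at most $|I_0|$ such arcs. Make each a group of kind (a) and apply (3). ∎

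**3.5. Growing a Flat.** A flat $L^*\supseteq L$ *advances* $j$ if $\dim(V_j\cap L^*)>\dim(V_j\cap L)$. Equivalently, some vector of $L^*\setminus L$ belongs to $V_j+L$.

The flat $L_a$ need not advance every $j$ with $\ell(j)=a$. However, one more vector serves all the remaining indices at once.

**Lemma 3.5.** *For each $a\in U\setminus\{t_1,\dots,t_d\}$ there is an arc $e$ such that $L_a+\langle y_e\rangle$ advances every $j$ with $\ell(j)=a$.*

*Proof.* Let $J$ be the set of such indices that $L_a$ does not advance. If $J$ is empty, take $e=a$. Otherwise fix $i\in J$. Since $y_{t_i}\in V_i\setminus L$, we have $y_{t_i}\notin L_a$. Hence $P_i$ has consecutive arcs $a,e_1,\dots,e_h,e$, with $h\ge1$, such that
$$y_{e_1},\dots,y_{e_h}\in L_a\setminus L,\qquad y_e\notin L_a.$$

Take any $j\in J$. None of $y_{e_1},\dots,y_{e_h}$ belongs to $V_j+L$. As $a$ lies on $P_j$, the vertex $a'$ belongs to a component $C$ of $\Gamma[D_j]$. By Lemma 3.3 we can apply Lemma 3.2 to $V_j$ and $D_j$.

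The vertex $e_1$ is adjacent to $a'$ and $y_{e_1}\notin V_j$, so $e_1\in C$. If $a$ belonged to $C$, we would have $y_{e_1}\in V_j+\langle y_a\rangle\subseteq V_j+L$, which is false. Thus $a'$ is the unique vertex of $C$ whose mate is outside $C$.

Since $P_i$ is regular, none of $e_1,\dots,e_h$ equals $a'$. Therefore $e_1'\in C$. Repeating the argument gives $e_2,e_2',\dots,e_h,e_h'\in C$.

Finally, $e$ is adjacent to $e_h'$, so either $e\in C$ or $y_e\in V_j$. In both cases $y_e\in V_j+\langle y_{e_1}\rangle\subseteq V_j+L_a$. As $y_e\notin L_a$, adding $y_e$ to $L_a$ enlarges the intersection with $V_j$. ∎

*Proof of Theorem 3.1.* For a flat $L$ containing $y_\rho$, put
$$w_j(L)=3^{\dim(V_j\cap L)},\qquad w(L)=\sum_{j=1}^d w_j(L).$$
Choose $L$ to maximize $\alpha=w(L)/\dim L$ and, subject to this, to maximize $\dim L$. The flat $\langle y_\rho\rangle$ shows that $\alpha\ge3d$.

By Lemma 3.4, there is a group, of some weight $\mu$, such that the indices $j$ with $\ell(j)$ in the group contribute at least $\alpha\mu$ to $w(L)$.

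Suppose the group contains no $t_j$. By Lemma 3.5, all these indices can be advanced by adding at most $2\mu$ vectors to $L$. Indeed, kind (a) needs two vectors, and kind (b) needs at most $1+(\mu+1)\le2\mu$. Their contributions at least triple, so $w$ grows by at least $2\alpha\mu$. The larger flat therefore has ratio at least $\alpha$, contrary to the choice of $L$.

So the group is a single arc $t_j$. This arc lies on no other $P_i$, and hence
$$3d\le\alpha\le w_j(L)\le3^{2k+1}.\qquad∎$$

## 4. Sparse Tolerant Subgraphs

For ordinary paths, an arc needed to reach some node is needed to reach its own head [2, 8]. For r-paths this is false. We show that it becomes true for one arc of each pair if one more failure is allowed.

**4.1. Barriers.** We use the canonical barrier of [6, Lemma 2.1] in the following form. Suppose the mate of the source is not reachable by an r-path, and let $Z$ be the set of nodes that are. Let $X_1,\dots,X_c$ be the weak components of the subgraph induced by $\{v\in Z:v'\in Z\}$. Each $X_i$ is symmetric, and:

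(B1) exactly one arc $a_i$ enters $X_i$ from $Z\setminus X_i$;

(B2) the only arcs leaving $Z$ are $a_1',\dots,a_c'$.

In any graph in which these sets and arcs satisfy (B1) and (B2), r-paths from the source stay in $Z$. Indeed, a path that first leaves $Z$ through $a_i'$ has already used $a_i$.

**4.2. Critical Arcs.** Call an arc $b=(u,v)$ of $H$ *critical* if there is a $(k+1)$-failure $F$, not containing $b$, such that $R(H-F-\{b,b'\})$ contains $u$ but not $v$.

**Lemma 4.1.** *In an inclusionwise minimal $k$-tolerant subgraph $H$, every pair of arcs contains a critical arc.*

*Proof.* Take a pair $\{b,b'\}$. By minimality, there is a $k$-failure $F$ such that $J=H-F-\{b,b'\}$ satisfies $R(J)\ne R(H-F)$. In particular, $b\notin F$.

Add a new source $s_0$ with the arc $(s_0,s)$, and their mates. Reachability of the old nodes is unchanged, and no r-path reaches $s_0'$. Take the barrier of $J$ for this source.

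If $b$ or $b'$ leaves $Z$, it is critical. Otherwise, restoring the pair must violate (B1). Say that $b=(u,v)$ enters $X_j$ from $Z\setminus X_j$. Then $v'\in Z$, so $u'\in Z$ because $b'$ does not leave $Z$. Thus $u\in X_i$ for some $i\ne j$, and $b'$ goes from $X_j$ to $X_i$.

Follow an r-path of $J$ from $s_0$ to its first node in $X_i\cup X_j$. Interchanging $b$ with $b'$ and $i$ with $j$ if necessary, assume that this node is in $X_i$. It is the head of $a_i$. Also, $a_j$ is not the new arc $(s_0,s)$.

The final part of any r-path to $u$ runs inside $X_i$ from the head of $a_i$. Appending this part gives an r-path to $u$ that avoids $X_j$. After deleting $\{a_j,a_j'\}$ from $J$, the node $u$ therefore remains reachable, while $v$ does not, by (B1). Hence $b$ is critical. ∎

**Theorem 4.2.** *For every $k\ge0$, every skew-symmetric graph on $n$ nodes has a $k$-tolerant subgraph with at most $54\cdot9^k n$ arcs.*

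*Proof.* Take a minimal $k$-tolerant subgraph $H$ and choose one critical arc in each pair. Fix a node $v$, and let $B$ be the set of chosen arcs entering $v$. It suffices to prove that $|B|\le3\cdot9^{k+1}$.

For $b=(u_b,v)\in B$, let $F_b$ witness criticality. Let $Q_b$ be a simple r-path from $s$ to $u_b$ in $H-F_b-\{b,b'\}$. It avoids $v$, and it has at most one arc leaving $v'$. If that arc is $c'$ for some $c\in B$, draw an arrow from $b$ to $c$.

These arrows form a loopless digraph of out-degree at most one, whose underlying graph is 3-colorable. Take an independent set $B_0\subseteq B$ with $|B_0|\ge|B|/3$.

For each $b\in B_0$, move the head of $b$ to a new node $z_b$, and the tail of $b'$ to its mate $z_b'$. Every path $Q_b$ with $b\in B_0$ survives this change. So $z_b$ is reachable by an r-path after the failure $F_b$.

After the same failure, an r-path to $z_c$ with $c\ne b$ could use neither $b$ nor $b'$, since no arc leaves $z_b$ or enters $z_b'$. It would give an r-path to $v$ in $H-F_b-\{b,b'\}$, which is impossible.

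We have obtained a $(k+1)$-selector with $|B_0|$ outputs. Theorem 3.1 completes the proof. ∎

## 5. Relationship to Matching Theory

For an undirected graph $\Gamma$, let $D(\Gamma)$ be the set of vertices missed by some maximum matching. Fix a maximum matching $M$. Say that a spanning subgraph $\Gamma^*\supseteq M$ *preserves $D$ under $k$ failures* if $D(\Gamma^*-F)=D(\Gamma-F)$ for every set $F$ of at most $k$ edges outside $M$.

The set $D(\Gamma-F)$ consists of the ends of even alternating paths from vertices missed by $M$. In a bipartite graph these are ordinary paths in two digraphs, one for each side. So $O(2^k n)$ edges suffice by [2]. General graphs need more.

**Corollary 5.1.** *For every graph on $n$ vertices and every maximum matching $M$, some subgraph with $O(9^k n)$ edges preserves $D$ under $k$ failures outside $M$. For $k\ge1$ and odd $n\ge5\cdot4^k$, some instances require $\Omega(4^k n)$ edges.*

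*Proof.* For the upper bound, use the reduction of [6, Section 5]. Each vertex $v$ gives mates $v_1,v_2$. An edge $uv\notin M$ gives the pair $(u_1,v_2),(v_1,u_2)$, and an edge $uv\in M$ gives the pair $(u_2,v_1),(v_2,u_1)$. An unmatched vertex $v$ gives the pair $(s,v_1),(v_2,s')$.

Then $v\in D(\Gamma-F)$ exactly when $v_1$ is reachable by an r-path after the corresponding failure. Apply Theorem 4.2, and retain also the $O(n)$ arcs coming from $M$ and from the unmatched vertices.

For the lower bound, take the graph of Theorem 2.2 on $n+1$ nodes. Let $\Gamma$ have vertex set $V\setminus\{s\}$, and let $M$ match mates, leaving only $s'$ unmatched. Each pair of arcs $(u,v),(v',u')$ gives an edge $u'v$. This is well defined, since no arc enters $s$ or leaves $s'$.

Even alternating paths from $s'$ to $w'$ correspond to clean paths from $s$ to $w$. The proof of Theorem 2.2 now shows that the edge $t'w$ is needed for every output $t$ and every $w\in W$. ∎

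## 6. Concluding Remarks

The main question left open is the base of the exponential for r-paths. The gap between 4 and 9 comes from the second vector in Lemma 3.5. If $L_a$ alone always sufficed, the proof of Theorem 3.1 would work with weights $2^{\dim(V_j\cap L)}$ and would give $4^k$. We conjecture that $O(4^k n)$ arcs are enough.

A minimal $k$-tolerant subgraph can be found by trying all failures with the algorithm of [6], which takes polynomial time for fixed $k$. We do not know a construction running in time $2^{O(k)}$ times a polynomial, as in [2]. For unpaired failures, Theorem 2.3 leaves open the cases of one and two failed arcs.
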